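\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\numberwithin{equation}{section}

\newcommand{\bZ}{{\bm Z}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bG}{{\bm G}}
\newcommand{\bU}{{\bm U}}
\newcommand{\bD}{{\bm D}}
\newcommand{\balpha}{{\bm\alpha}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\bdelta}{{\bm\delta}}
\newcommand{\bPsi}{{\bm\Psi}}
\newcommand{\bGamma}{{\bm\Gamma}}
\newcommand{\bSigma}{{\bm\Sigma}}
\newcommand{\bzero}{{\bm 0}}
\newcommand{\Un}{\mathbb{U}_n}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\title{Inverse-Rate Weighting Can Bias Recurrent Event Analysis When Clinical Visits Are Noninformative}
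\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When covariates are measured only at clinical visits, informative visiting is commonly handled by weighting each visit by the inverse of a rate fitted to the patient's record. We ask whether this correction remains valid when the non-event visits are independent of the covariates and of the recurrent events. In general it does not. For a scalar covariate and weights based on its last recorded value, the weighted estimator of the proportional rate model is consistent for all regular covariate, event and censoring laws if and only if the visit rate does not depend on the time of the previous non-event visit. With mixed Poisson visits and no true effect, a positively dependent covariate with a strictly monotone mean acquires a spurious effect. For another simple summary of the record, no estimator is consistent both under independent visits and under visiting at random. We then let the visit intensity be a Cox-type function of the record multiplied by an unspecified, time-varying latent propensity that is independent of the covariates and of censoring. This model contains all independent visit processes and the intensity form of visiting at random. For summaries of last-value type, we obtain a root-$n$ consistent and asymptotically normal estimator under explicit moment, rank and positivity conditions.
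\end{abstract}

\section{Introduction}

In a cohort assembled from electronic health records (EHRs), a biomarker is known only on the days when the patient was seen. Some visits are prompted by the event under study, such as an infection after transplant, and the others are non-event visits. The non-event visits supply the comparison values needed to fit the proportional rate model of \cite{lin2000}, so the analysis depends on how they arise. Their frequency may respond to earlier test results. It also differs between patients for reasons unrelated to the biomarker, such as distance from the clinic.

\cite{li2016} estimated the model by kernel smoothing when the non-event visits are independent of the covariates. This is an instance of visiting completely at random (VCAR). \cite{sun2021} allowed the visit rate to depend on a summary of the record, typically the last recorded covariate value, and called the resulting assumption visiting at random (VAR). They weighted each non-event visit by the inverse of its fitted rate, as is done for longitudinal outcomes \citep{lin2004,buzkova2007,pullenayegumlim2016}. VAR was offered as a relaxation of VCAR, by analogy with missing data. One would therefore expect that weighting does no harm, beyond a possible loss of precision, if the visits turn out to be noninformative. Is that true?

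There is a reason for doubt. The last recorded value is determined jointly by the covariate and the visit times. Frequent visitors have more recent measurements, so if the biomarker drifts upward, their last recorded values are higher. The fitted visit model concludes that high values lead to visits. It then downweights high values in a sample that was already representative.

It is known that conditioning on a common effect can create bias \citep{greenland2003}, and that an auxiliary variable can do so in a missing data analysis \citep{thoemmes2014}. The mechanism above is of this kind, with the common effect produced by the act of carrying a value forward. To our knowledge it has not been analyzed in the literature on visit processes, where reported failures concern visits that really are informative. \cite{neuhaus2018} examined outcome-dependent visits, \cite{yiu2023} developed a sensitivity analysis for dependence on the current value, and \cite{yang2026} found that adjusting for visits can amplify the bias due to selective test ordering. \cite{tompkins2024} studied which variables to include in the weights, using predictors that are observed whether or not a visit occurs.

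Heterogeneity in visiting is usually described by a frailty \citep{liang2009,pullenayegum2016,yang2026}. In those models the frailty is constant over time, and its distribution is typically parametric. Multiplicative panel models allow feedback together with an unspecified individual effect, which is again constant \citep{chamberlain1992,wooldridge1997}. A constant frailty does not cover all independent visit processes; it cannot produce visits that come in bursts, for example.

In this article, we show that VAR is not a relaxation of VCAR, determine when the difference matters, and give a remedy. For a scalar covariate weighted by its last recorded value, we characterize the independent visit processes under which the estimator of \cite{sun2021} is always consistent. On a finite grid of days, we characterize the summaries for which independence does imply VAR. We also construct two laws with the same observed data and different regression coefficients, one with independent visits and one satisfying VAR. Finally, we replace VAR by a model with an arbitrary latent visit propensity, independent of the covariates and censoring, and we estimate it at the root-$n$ rate for summaries of last-value type. None of this contradicts the theorem of \cite{sun2021}, which assumes VAR. We do find that VAR fails in two of their simulation scenarios where it was stated to hold, and our estimator covers both.

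Section 2 sets out the notation and the weighted estimator. Section 3 studies weighting under independent visits, and Section 4 presents the new model and estimator. Section 5 revisits the simulation scenarios, and Section 6 discusses limitations. Regularity conditions and proofs are in the Appendix.

\section{Model Setup}

We use the notation of \cite{sun2021} where possible, and we work on a fixed interval $[0,\tau]$.

\subsection{The model for event visits}

Let $N^*(t)$ and $O^*(t)$ count the event and non-event visits in $(0,t]$, and let $V=N^*+O^*$. With censoring time $C$, put $Y(t)=I(C\ge t)$, $N(t)=N^*(t\wedge C)$ and $O(t)=O^*(t\wedge C)$. The left-continuous covariate process $\bZ(t)\in\mathbb R^p$ is recorded at every visit, and some or all of its components may also be recorded at time zero. The parameter of interest is $\bbeta_0$ in
\begin{equation}\label{rate}
E\{dN^*(t)\mid \bZ(t),C\ge t\}=\mu_0(t)\exp\{\bbeta_0^\top\bZ(t)\}\,dt,
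\end{equation}
where $\mu_0$ and the law of $\bZ(\cdot)$ are unspecified.

\subsection{Two assumptions on non-event visits}

We say that the visits are \emph{independent} if $O^*(\cdot)$ is independent of $\{\bZ(\cdot),N^*(\cdot),C\}$, and we then write $E\{dO^*(t)\}=\lambda(t)dt$. This is a strong form of VCAR.

Let $\bX(t)\in\mathbb R^q$ be a prespecified summary of the record before $t$. VAR, combined with a Cox-type rate model and independent censoring, states that
\begin{equation}\label{var}
E\{dO^*(t)\mid\bZ(t),\bX(t),C\ge t\}=\lambda_0(t)\exp\{\balpha_0^\top\bX(t)\}\,dt.
\end{equation}
VAR itself is the requirement that the left side not depend on $\bZ(t)$. The inverse-rate-weighted estimator $(\widetilde\balpha,\widetilde\bbeta)$ of \cite{sun2021} solves
\begin{align}
\frac1n\sum_i\int_0^\tau\left\{\bX_i(t)-\frac{\sum_jY_j(t)\bX_j(t)e^{\balpha^\top\bX_j(t)}}{\sum_jY_j(t)e^{\balpha^\top\bX_j(t)}}\right\}dO_i(t)&=\bzero,\label{score1}\\
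\frac1n\sum_i\int_0^\tau\left\{\bZ_i(t)-\frac{\sum_j\int K_b(t-s)\bZ_j(s)e^{\bbeta^\top\bZ_j(s)-\balpha^\top\bX_j(s)}dO_j(s)}{\sum_j\int K_b(t-s)e^{\bbeta^\top\bZ_j(s)-\balpha^\top\bX_j(s)}dO_j(s)}\right\}dN_i(t)&=\bzero.\label{score2}
\end{align}
Here $K_b=K(\cdot/b)/b$ for a bounded density $K$ on $[-1,1]$, and $0/0=0$. We assume $b\to0$ and $nb\to\infty$. A boundary correction on $[0,b)$ does not affect our results. Setting $\balpha=\bzero$ in (\ref{score2}) gives the estimator of \cite{li2016}.

\section{Weighting Under Independent Visits}

\subsection{Weighting by the last recorded value}

In this subsection $Z$ is scalar and is recorded at time zero. The summary is the last recorded value,
\[
X(t)=Z\{R(t)\},
\]
where $R(t)$ is the time of the last visit of either type before $t$. Let $R_O(t)$ be the time of the last non-event visit before $t$. Both times are zero when there is no such visit. We call $O^*$ \emph{memoryless} if $E\{dO^*(t)\mid R_O(t)\}=\lambda(t)dt$, that is, if
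\begin{equation}\label{mem}
E\int_0^\tau\psi\{t,R_O(t)\}\{dO^*(t)-\lambda(t)dt\}=0\quad\text{for all bounded measurable }\psi.
\end{equation}
Poisson processes are memoryless. A mixed Poisson process with a nondegenerate frailty is not, because patients who have not yet visited have a lower mean frailty.

\begin{theorem}\label{iff}
Fix $\beta_0\in\mathbb R$ and a process $O^*$ whose rate is bounded away from zero and whose first four factorial moment densities are bounded. The following are equivalent.
\begin{enumerate}
\item[(i)] $\widetilde\beta$ converges in probability to $\beta_0$ for every $\{Z(\cdot),N^*(\cdot),C\}$ that is independent of $O^*$, satisfies conditions (A1)--(A3) in the Appendix, and has $\var\{Z(0)\}>0$.
\item[(ii)] $O^*$ is memoryless.
\end{enumerate}
If (ii) fails, then $\widetilde\beta$ converges to a wrong value for some covariate of the form $Z(t)=\xi+\eta t^j$, with $\xi$ binary and $\eta,j$ constants.
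\end{theorem}

The bias is not confined to specially chosen covariates. In the usual model for overdispersed visits, it occurs throughout a broad class and has a predictable sign.

\begin{theorem}\label{sign}
Assume (A1)--(A3). Let $Z(\cdot)$, $N^*$, $O^*$ and $C$ be mutually independent, with $N^*$ Poisson, so that $\beta_0=0$. Let $O^*$ be mixed Poisson with intensity $Q\lambda(t)$, where $Q>0$ is nondegenerate with mean one and $\lambda$ is bounded away from zero. Suppose that for all $r\le t$, $Z(r)$ is nondegenerate and $E\{Z(t)\mid Z(r)\}$ is strictly increasing in $Z(r)$. Then $\widetilde\beta$ converges in probability to a constant. The constant is positive if $E\{Z(t)\}$ is strictly increasing, and negative if it is strictly decreasing.
\end{theorem}

Thus, under these conditions, a biomarker that declines during recovery appears protective although it is unrelated to both types of visit. A Wald test whose standard error tends to zero rejects the true null hypothesis with probability tending to one. The unweighted estimator is consistent in the same setting.

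\subsection{Weighting by other summaries}

We next ask which summaries make VAR a consequence of independence. The answer is simplest in discrete time. Suppose there are finitely many days before day $t$, no events on those days, and finitely many (at least two) covariate values. Let $S$ be the set of past visit days, $z$ the past covariate path, and $X=\phi(S,z_S)$. Call $\phi$ \emph{time-stamped} if each nonempty level set has the form
\[
\{(S,z):S\in\mathcal S,\ z_J\in\mathcal Z\},\qquad\text{where }J\subset S\text{ for every }S\in\mathcal S.
\]
In words, whenever the summary uses a measurement, it also reveals the day on which that measurement was taken.

\begin{proposition}\label{stamp}
In this discrete setting, the visit indicator on day $t$ is independent of $Z(t)$ given $X$ under every law with independent visits if and only if $\phi$ is time-stamped.
\end{proposition}

With two or more past days, the last value, the running mean and the running maximum are not time-stamped. The last value together with its exact date is time-stamped. Adding the date restores VAR in this setting, but the dependence of the visit rate on that date must then be modeled correctly.

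One might hope to detect the problem by checking the fit of the visit model, or to avoid it by a better estimator. In general neither is possible. Take $\tau=2$, no censoring, and a binary covariate that is not recorded at entry. Let $X(t)=0$ for $t\le1$. For $t>1$, let $X(t)$ be the last value recorded during $(0,1]$, or zero if there is none.

\begin{theorem}\label{imposs}
For this summary and any real numbers $\beta<\beta'$, there are two laws $P$ and $P'$ with the same distribution of the observed data such that
\begin{enumerate}
\item[(i)] under $P$ the visits are independent and mixed Poisson, and (\ref{rate}) holds with coefficient $\beta$;
\item[(ii)] under $P'$ assumption (\ref{var}) holds, and (\ref{rate}) holds with coefficient $\beta'$.
\end{enumerate}
Hence no estimator is consistent both under independent visits and under (\ref{var}).
\end{theorem}

Under $P$, the Cox-type model for $E\{dO^*(t)\mid X(t)\}$ is exactly correct, and yet $\widetilde\beta\to\beta'$. The bias can be substantial at ordinary parameter values. With an exponential frailty, one visit on average in the first period, and a covariate prevalence of one half, a true rate ratio of $1$ is estimated in the limit as $3/2$.

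\section{Model Estimation}

\subsection{A visit model with a latent propensity}

By Theorem \ref{imposs}, a general method that is valid under independent visits must give up part of (\ref{var}). We retain its intensity form and allow the baseline to be random. Let $(\mathcal F_t)$ be a filtration to which $\bZ$, $N^*$ and $O^*$ are adapted. Let $\Lambda$ be a finite random measure on $(0,\tau]$, with $\Lambda$ and $C$ measurable with respect to $\mathcal F_0$. We assume
\begin{equation}\label{latent}
E\{dO^*(t)\mid\mathcal F_{t-}\}=\exp\{\balpha_0^\top\bX(t)\}\,d\Lambda(t),\qquad \Lambda\ \text{independent of}\ \{\bZ(\cdot),C\},
\end{equation}
where the equation specifies the compensator of $O^*$. The law of $\Lambda$ is unspecified. It may have atoms, and it may be associated with the events.

Taking $\Lambda=O^*$ and $\balpha_0=\bzero$ gives every visit process independent of $\{\bZ(\cdot),C\}$, which is the setting of \cite{li2016}. Taking $d\Lambda=\lambda_0(t)dt$ gives the intensity form of (\ref{var}), in which the covariate may respond to earlier visits. Taking $d\Lambda=Q(t)dt$ combines feedback from the record with an arbitrary latent process $Q$.

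Model (\ref{latent}) does not imply VAR even with respect to the entire record. For example, let $Z\equiv\xi$ be binary and unrecorded at entry, let $Q$ be an independent frailty, and let the event and non-event intensities be $Qe^{\beta_0\xi}$ and $Q$. Among patients with no visit before $t$, the non-event rate given $\xi$ is $E(Qe^{-aQ})/E(e^{-aQ})$ at $a=t(1+e^{\beta_0\xi})$. This depends on $\xi$ if $\beta_0\ne0$ and $Q$ is nondegenerate.

Nevertheless, the weights are correct at $\balpha_0$. Put $dW^0(t)=e^{-\balpha_0^\top\bX(t)}dO^*(t)$. Write $E\{d\Lambda(s)\}=\lambda(s)ds$ and, for $s<t$, $E\{d\Lambda(s)d\Lambda(t)\}=\rho(s,t)ds\,dt$. We show in the Appendix that for every bounded function $H(s)$ of $\{s,\bZ(0),\bZ(s),C\}$,
\begin{align}
E\{H(s)\,dW^0(s)\}&=E\{H(s)\}\lambda(s)\,ds,\label{one}\\
E\{H(s)\,dW^0(s)\,dW^0(t)\}&=E\{H(s)\}\rho(s,t)\,ds\,dt,\qquad s<t.\label{two}
\end{align}
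By (\ref{one}), the weighted visits are a representative sample. The difficulty lies in (\ref{score1}), which treats $\bX(t)$ as unrelated to $\Lambda$. Identity (\ref{two}) offers another way to find $\balpha_0$: after weighting, the value measured at a visit is uncorrelated with the number of later visits, given the time of measurement.

\subsection{Estimation under the latent propensity model}

We consider summaries of \emph{last-value type}. This means that $\bX(t)$ equals a baseline vector $\bX_0$ until the first visit and that, if this visit is a non-event visit at $s$, it equals $\bG(s)=g\{\bZ(s)\}$ until the second visit, for a known function $g$. Its later behavior is unrestricted. In Section 3.1, $X_0=Z(0)$ and $G=Z$. In the transplant analysis of \cite{sun2021}, creatinine $Z_6$ was not recorded at entry, and with baseline covariates $\bm B$ their summary has $\bX_0=(\bm B,\bzero,0)$ and $\bG=(\bm B,\bm B,Z_6)$.

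Partition $(0,\tau]$ into intervals of length $h$. Let $J_h(s,s')=1/h$ if $s$ and $s'$ lie in the same interval, and $0$ otherwise. Let $\Un$ denote the average over ordered pairs $i\ne j$, and put $W_i(t)=\int_0^te^{-\balpha^\top\bX_i(s)}dO_i(s)$. For $0<u\le\tau$, let $\bPsi_n(u,\balpha)$ stack the vectors
\begin{align*}
\bPsi_{0n}(u,\balpha)&=\Un\big[Y_i(u)Y_j(u)(\bX_{i0}-\bX_{j0})W_i(u)\big],\\
\bPsi_{1n}(u,\balpha)&=\Un\Big[Y_i(u)Y_j(u)\int_0^u\!\!\int_0^uJ_h(s,s')\{\bG_i(s)-\bG_j(s')\}\\
&\hspace{5.5cm}\times\{W_i(u)-W_i(s)\}\,dW_i(s)\,dW_j(s')\Big].
\end{align*}
The first uses baseline data as instruments for a weighted count, in the manner of \cite{mullahy1997}. The second uses (\ref{two}) and requires no baseline measurement of the biomarker. It compares values \emph{measured} at the same time, whereas (\ref{score1}) compares values \emph{carried forward} to the same time.

Following the integrated moment approach of \cite{dominguez2004}, let $\widehat\balpha$ minimize $\int_0^\tau|\bPsi_n(u,\balpha)|^2du$. Then let $\widehat\bbeta$ maximize $L_n(\bbeta,\widehat\balpha)$, where
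\begin{equation}\label{Ln}
L_n(\bbeta,\balpha)=-\Un\int_0^\tau\!\!\int_0^\tau J_h(t,s)\log\big[1+e^{-\bbeta^\top\{\bZ_i(t)-\bZ_j(s)\}}\big]\,dN_i(t)\,dW_j(s).
\end{equation}
This criterion is concave in $\bbeta$. It is a weighted pairwise conditional likelihood of the type studied by \cite{liang1987} and \cite{honore2005}.

Nonlinear instrumental variable equations can have false roots or a singular derivative. The next theorem excludes both. Its main requirement, condition (A6), holds if $\var(\bX_0)$ is positive definite. It also holds if $\var(\bX_0)+\var\{\bG(0+)\}$ is positive definite and the pair rate $\rho$ is bounded away from zero near the origin. For the transplant summary, this sum is positive definite whenever $\var\{\bZ(0+)\}$ is. Let $\bPsi$ denote the probability limit of $\bPsi_n$, and let $\dot\bPsi(u)$ be its derivative in $\balpha$ at $\balpha_0$.

\begin{theorem}\label{ident}
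Under model (\ref{latent}) and conditions (A1)--(A6), $\bPsi(u,\balpha)=\bzero$ for almost every $u$ if and only if $\balpha=\balpha_0$. Moreover, $\bGamma=\int_0^\tau\dot\bPsi(u)^\top\dot\bPsi(u)\,du$ is positive definite.
\end{theorem}

\begin{theorem}\label{clt}
Under model (\ref{latent}) and conditions (A1)--(A8), $\sqrt n(\widehat\bbeta-\bbeta_0)$ converges in distribution to $N(\bzero,\bSigma)$. The matrix $\bSigma$ and a consistent estimator of it are given in the Appendix.
\end{theorem}

Any interval length with $nh\to\infty$ and $nh^2\to0$ is allowed. No smoothness of $\mu_0$, $\lambda$ or $\rho$ is required, and the law of $\Lambda$ is never estimated. In the settings of Theorems \ref{iff} and \ref{sign} we have $\var(X_0)>0$, so $\widehat\beta$ is root-$n$ consistent whether or not the visits are memoryless.

\section{The Simulation Scenarios Revisited}

Scenarios I--VI of \cite{sun2021} have three independent covariates: a baseline variable, a symmetric two-state process, and $Z_3(t)=\sin(\pi t+w_1)$. There is also an independent latent process $L(t)=\sin(\pi t+w_2)$. The phases $w_1$ and $w_2$ are uniform on $[0,2\pi]$. The summary $\bX(t)$ is the last recorded value of $\bZ$, starting from $\bZ(0)$. The event and non-event intensities are
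\[
t\exp\{\bbeta_0^\top\bZ(t)+\gamma L(t)-1\}\quad\text{and}\quad\exp\{\balpha_0^\top\bX(t)+\gamma L(t)\},
\]
with $\gamma=0$ in Scenarios I--III and $\gamma=1$ in Scenarios IV--VI. Censoring is uniform on $[0,5]$. Scenarios V and VI were presented as satisfying VAR with a misspecified visit model.

\begin{proposition}\label{scen}
In Scenarios IV--VI, VAR fails at every sufficiently small $t>0$. All of Scenarios I--VI satisfy model (\ref{latent}) and conditions (A1)--(A6) for any $\tau<5$.
\end{proposition}

The biases reported for Scenarios IV--VI were small. The simulated covariates are stationary, so those experiments did not involve the trend that drives Theorem \ref{sign}.

\section{Discussion}

Data that are missing completely at random are also missing at random, because the latter assumption conditions on the whole missingness pattern. VAR conditions only on a summary of the record, and the implication is lost. Adding a predictor of visits to the weights is therefore not always a conservative choice. Our results suggest particular care when the biomarker has a trend and the visit counts are overdispersed.

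The proposed estimator has its own limits. The latent propensity must be independent of the covariate path, which excludes visits driven by unrecorded covariate values. When $\Lambda$ is random, it also generally excludes visits that alter the covariate through treatment. Censoring must not depend on the propensity. Our results are asymptotic, and we have not conducted a numerical study or examined efficiency. The estimator may be less precise than $\widetilde\bbeta$ when both are valid, especially if there is no baseline measurement and few patients have two non-event visits.

The estimator $\widehat\balpha$ does not use the event model. It could therefore also supply weights for marginal regression of a longitudinal outcome, where the last recorded outcome is a common predictor of visits.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

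The following conditions are used. The letter $c$ denotes a positive constant that may change from line to line.
\begin{itemize}
\item[(A1)] Subjects are independent and identically distributed. The processes $\bZ$ and $\bX$ are bounded and left-continuous, and the total variation of $\bZ$ on $[0,\tau]$ has finite mean. Also $P(C>0)=1$ and $P(C\ge\tau)>0$.
\item[(A2)] For $k\le4$, the $k$th factorial moment measure of $V$, which is the mean measure of ordered $k$-tuples of distinct visits, has a bounded density on $[0,\tau]^k$.
\item[(A3)] Model (\ref{rate}) holds with bounded $\mu_0$, and $\int_0^\tau\mu_0(t)\var\{\bZ(t)\mid C\ge t\}dt$ is positive definite.
\item[(A4)] The function $\lambda$ is bounded away from zero on $[0,\tau]$.
\item[(A5)] Up to and including the first visit, $\bX(t)=\bX_0$, a recorded and possibly constant function of $\bZ(0)$. If the first visit is a non-event visit at $s$, then $\bX(t)=\bG(s)=g\{\bZ(s)\}$ after $s$, up to and including the second visit. The function $g$ is Lipschitz.
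\item[(A6)] Either $\var(\bX_0)$ is positive definite, or $\var(\bX_0)+\var(\bG_0)$ is positive definite and $\rho$ is bounded away from zero on $\{0<s<t<u_0\}$ for some $u_0>0$. Here $\bG_0=\bG(0+)$.
\item[(A7)] The criteria in Section 4.2 are optimized over compact convex sets that contain $\balpha_0$ and $\bbeta_0$ in their interiors.
\item[(A8)] $nh\to\infty$ and $nh^2\to0$.
\end{itemize}

\subsection*{Proof of Theorem \ref{iff}}

For scalar $X$ and $Z$, define
\[
\bar x(t,\alpha)=\frac{E\{Y(t)X(t)e^{\alpha X(t)}\}}{E\{Y(t)e^{\alpha X(t)}\}},\qquad
\bar z(t,\beta,\alpha)=\frac{E\{Z(t)e^{\beta Z(t)-\alpha X(t)}dO(t)\}}{E\{e^{\beta Z(t)-\alpha X(t)}dO(t)\}},
\]
where the second expression is a ratio of densities in $t$. Put
\[
u_1(\alpha)=E\int_0^\tau\{X(t)-\bar x(t,\alpha)\}dO(t),\qquad
u_2(\beta,\alpha)=E\int_0^\tau\{Z(t)-\bar z(t,\beta,\alpha)\}dN(t).
\]

\begin{lemma}\label{limit}
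Assume (A1), (A2) and independent visits with $\lambda>0$. Suppose $u_1$ is strictly decreasing with zero $\alpha^*$, and $u_2(\cdot,\alpha^*)$ is strictly decreasing with zero $\beta^*$. Then $(\widetilde\alpha,\widetilde\beta)\to(\alpha^*,\beta^*)$ in probability.
\end{lemma}

\begin{proof}
Fix $(\alpha,\beta)$ and condition on subject 1. Divide both kernel sums in (\ref{score2}) by $n$. Subject 1 contributes $O\{V_1(\tau)/(nb)\}$. The remaining terms have variance $O\{1/(nb)\}$ by (A2), and their means converge for almost every $t$ by Lebesgue's differentiation theorem. So the ratio converges in probability to $\bar z(t,\beta,\alpha)$ outside a fixed null set of times, which the visits of subject 1 avoid almost surely. The ratio is bounded. Dominated convergence, exchangeability and the law of large numbers now show that the left side of (\ref{score2}) converges to $u_2(\beta,\alpha)$. The same argument without smoothing shows that the left side of (\ref{score1}) converges to $u_1(\alpha)$.

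The first score is continuous and nonincreasing in $\alpha$, so $\widetilde\alpha\to\alpha^*$. The derivative in $\alpha$ of the ratio in (\ref{score2}) is minus a weighted covariance of bounded variables, so replacing $\alpha^*$ by $\widetilde\alpha$ changes the second score by $o_p(1)$. That score is continuous and nonincreasing in $\beta$, so $\widetilde\beta\to\beta^*$.
\end{proof}

Both strict monotonicity requirements hold in the setting of the theorem. The derivative $\partial\bar x/\partial\alpha$ is a weighted variance of $X(t)$, which is positive for small $t$ because $\var\{Z(0)\}>0$. The derivative $\partial\bar z/\partial\beta$ is the variance of a law equivalent to that of $Z(t)$ given $C\ge t$, so (A3) applies.

Suppose $O^*$ is memoryless. Given $\{Z(\cdot),N^*,C\}$, the product $Y(t)X(t)$ is a function of $\{t,R_O(t)\}$. By independence and (\ref{mem}), $E\int X\,dO=\int E\{Y(t)X(t)\}\lambda(t)dt$, so $u_1(0)=0$. Independence and (\ref{rate}) give $u_2(\beta_0,0)=0$. Lemma \ref{limit} yields (i).

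Suppose $O^*$ is not memoryless. The left side of (\ref{mem}) then defines a nonzero finite signed measure $\sigma$ in the variables $(t,r)\in[0,\tau]^2$. By the Stone--Weierstrass theorem, $\int e^{-kt}r^j\,d\sigma\ne0$ for some nonnegative integers $k$ and $j$. Since $\sigma$ annihilates functions of $t$ alone, $j\ge1$. Choose $\eta>0$ with $\eta\tau^j<1/4$. Let $\xi$ be Bernoulli$(1/2)$ and put $Z(t)=\xi+\eta t^j$. Given $\xi$, let $N^*$ be Poisson with rate $\epsilon e^{\beta_0Z(t)}$. Let $P(C\ge t)=e^{-kt}$, and take $(\xi,N^*)$, $C$ and $O^*$ independent. Conditions (A1)--(A3) hold for each $\epsilon>0$.

First set $\epsilon=0$, so that $X(t)=\xi+\eta R_O(t)^j$. Then $u_1(0)=\eta\int e^{-kt}r^jd\sigma\ne0$. The mean of $X(t)$ at visits lies in $[1/2,3/4]$. The limit of $\bar x(t,\alpha)$ is at least $1$ as $\alpha\to\infty$ and at most $1/4$ as $\alpha\to-\infty$. Thus $u_1$ has a unique zero $a$, and $a\ne0$. Because $\xi$ is independent of $O^*$,
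\[
\bar z(t,\beta,\alpha)=\eta t^j+\expit(\beta-\alpha),\qquad\text{where }\expit(x)=1/(1+e^{-x}).
\]

For $\epsilon>0$, the probability of any event given $(\xi,O^*,C)$ is $O(\epsilon)$. Hence $u_1$ and $\bar z$ change by $O(\epsilon)$, uniformly on compact parameter sets. The zero $\alpha^*_\epsilon$ of $u_1$ therefore exists for small $\epsilon$ and tends to $a$. Moreover,
\[
\epsilon^{-1}u_2(\beta,\alpha^*_\epsilon)\longrightarrow\{\expit(\beta_0)-\expit(\beta-a)\}\int_0^\tau e^{-kt}E\{e^{\beta_0Z(t)}\}dt.
\]
So the zero $\beta^*_\epsilon$ exists for small $\epsilon$ and tends to $\beta_0+a$. Fix $\epsilon>0$ small enough that $\beta^*_\epsilon\ne\beta_0$, and apply Lemma \ref{limit}. \qed

\subsection*{Proof of Theorem \ref{sign}}

Since $Q>0$, the law of $X(t)$ at visits is equivalent to its population law. Its mean therefore lies strictly between the essential infimum and supremum of $X(t)$, which are the limits of $\bar x(t,\alpha)$ as $\alpha\to\mp\infty$. So $u_1$ has a unique zero $\alpha^*$. The same reasoning gives a unique zero $\beta^*$ of $u_2(\cdot,\alpha^*)$, and Lemma \ref{limit} applies.

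Let $m(t)=E\{Z(t)\}$ be strictly increasing. As $\{Q,R(t)\}$ is independent of $Z(\cdot)$,
\[
u_1(0)=\int_0^\tau P(C\ge t)\lambda(t)\cov[Q,m\{R(t)\}]\,dt.
\]
For $0\le r<t$, the probability $P\{R(t)\le r\mid Q\}=\exp(-Q\int_r^t\lambda-\int_r^t\mu_0)$ is strictly decreasing in $Q$. Thus $E[m\{R(t)\}\mid Q]$ is strictly increasing in $Q$, the covariance is positive, and $\alpha^*>0$.

Put $v(r,t)=\cov\{Z(t),e^{-\alpha^*Z(r)}\}$. The assumption on $E\{Z(t)\mid Z(r)\}$ gives $v(r,t)<0$. Hence
\[
\bar z(t,0,\alpha^*)-m(t)=\frac{E[Q\,v\{R(t),t\}]}{E\{Qe^{-\alpha^*X(t)}\}}<0.
\]
The mean of $Z(t)$ at events is $m(t)$, so $u_2(0,\alpha^*)>0$ and $\beta^*>0$. If $m$ is strictly decreasing, the signs of $\alpha^*$, $v$ and $\beta^*$ are all reversed. \qed

\subsection*{Proof of Proposition \ref{stamp}}

Conditioning two independent random elements on a product event leaves them independent. This proves sufficiency.

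For necessity we use the rectangle argument familiar from communication complexity \citep{kushilevitz1997}. If a level set $\{\phi=x\}$ is not a product set, it contains some $(S,z)$ and $(S',z')$ but not $(S,z')$. Draw the visit days uniformly from $\{S,S'\}$ and, independently, the path uniformly from $\{z,z'\}$. Let a visit occur on day $t$ exactly when the days are $S$, and let $Z(t)$ take different values after the two paths. The visits are independent. Given $X=x$, a visit on day $t$ and the value of $Z(t)$ that follows $z'$ each have positive probability, but they never occur together. So VAR fails.

Each level set must therefore be a product $\mathcal S\times\mathcal Z'$. For every $S\in\mathcal S$, membership of $z$ in $\mathcal Z'$ depends only on $z_S$. Changing one coordinate outside $J=\bigcap_{S\in\mathcal S}S$ thus never affects membership, so membership depends only on $z_J$. \qed

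\subsection*{Proof of Theorem \ref{imposs}}

Under $P$, let $Z\equiv\xi$ be Bernoulli$(\theta)$, with $0<\theta<1$, and let $Q$ be standard exponential. Given $Q$, let $O^*$ be Poisson with rate $kQ$ on $(0,1]$ and $\epsilon Q$ on $(1,2]$. Given $\xi$, let $N^*$ be Poisson with rate $\epsilon e^{\beta\xi}I(t>1)$. Take $(Q,O^*)$ independent of $(\xi,N^*)$. Then (i) holds.

Put $A=I\{O^*(1)>0\}$ and $y=1/(1+k)$, so that $P(A=0)=y$ and $E\{QI(A=0)\}=y^2$. For $t>1$ the summary is $X=A\xi$. Let $q_x=E(Q\mid X=x)$ and $\kappa_x(z)=E\{QI(\xi=z)\mid X=x\}/q_x$. In particular,
\[
q_0=\frac{1-\theta(1-y^2)}{1-\theta(1-y)}.
\]

To construct $P'$, keep $O^*$, $N^*$ and the covariate on $[0,1]$. On $(1,2]$, replace $\xi$ by a binary variable $\xi'$ defined as follows. Set $\xi'=\xi$ if $X=1$ or if any visit occurs in $(1,2]$. Otherwise draw $\xi'$ afresh, with probabilities chosen so that $P'(\xi'=z\mid X=0)=\kappa_0(z)$ for $z=0,1$. This is possible for small $\epsilon$, because $\kappa_0(0)$ and $\kappa_0(1)$ are positive and free of $\epsilon$, while a visit in $(1,2]$ has probability $O(\epsilon)$. No recorded value changes, so the observed data have the same distribution.

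For $t\le1$, (\ref{var}) holds by independence. For $t>1$, we have $\xi'=\xi$ at any visit, so
\[
E'\{I(\xi'=z,X=x)dO^*(t)\}=\epsilon E\{QI(\xi=z,X=x)\}dt=\epsilon q_xP'(\xi'=z,X=x)\,dt.
\]
Thus (\ref{var}) holds with $\alpha_0=\log(q_1/q_0)$. In the same way,
\[
E'\{dN^*(t)\mid\xi'=z\}=\epsilon e^{\beta z}\frac{P(\xi=z)}{P'(\xi'=z)}\,dt,\qquad t>1.
\]
Now $P'(\xi'=0)=(1-\theta)/q_0$ and $P'(\xi'=1)=\theta(1-y)+\theta y^2/q_0$. So (\ref{rate}) holds under $P'$ with coefficient $\beta-\log\omega$, where
\[
\omega=(1-y)q_0+y^2.
\]

Take $\theta=1-y^2$. Then $q_0=y(2-y^2)/(1+y-y^2)$, and $\omega$ is continuous in $y\in(0,1)$ with limits $0$ and $1$ at the endpoints. Some $y$ therefore gives $\beta-\log\omega=\beta'$. This proves the theorem.

The functions $u_1$ and $u_2$ depend only on the observed data law and vanish at the parameters of $P'$, so Lemma \ref{limit} gives $\widetilde\beta\to\beta-\log\omega$. The example in Section 3.2 has $\theta=y=1/2$, for which $q_0=5/6$ and $\omega=2/3$. \qed

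\subsection*{Proof of Theorem \ref{ident}}

We first prove (\ref{one}) and (\ref{two}), taking $H\ge0$ without loss of generality. The process $H$ is predictable and $W^0$ has compensator $\Lambda$. So $E\int H\,dW^0=E\int H\,d\Lambda$, and independence gives (\ref{one}). For a bounded deterministic function $a\ge0$,
\begin{align*}
E\int a(t)\Big\{\int_{(0,t)}H\,dW^0\Big\}dW^0(t)
&=E\int H(s)\Big\{\int_{(s,\tau]}a\,d\Lambda\Big\}dW^0(s)\\
&=E\int H(s)\Big\{\int_{(s,\tau]}a\,d\Lambda\Big\}d\Lambda(s).
\end{align*}
The first step replaces $dW^0(t)$ by $d\Lambda(t)$ and applies Fubini's theorem. The second uses the fact that the inner integral is $\mathcal F_0$-measurable. Independence gives (\ref{two}). Taking $H=1$ and using (A2) shows that $\lambda$ and $\rho$ exist and are bounded.

We next identify the limits of our statistics, using a projection argument of the kind in \cite{powell1989}.

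\begin{lemma}\label{ustat}
Assume (A1), (A2), $h\to0$ and $nh\to\infty$. Let $A_i$ and $B_i$ be signed measures on $(0,\tau]\times\mathcal K$ computed from subject $i$, where $\mathcal K$ is a compact subset of a Euclidean space. Suppose
\[
|A|(ds\times\mathcal K)\le cV(\tau)dV(s),\qquad|B|(ds\times\mathcal K)\le c\,dV(s),
\]
and write $EA=a_s(dz)ds$ and $EB=b_s(dz)ds$. For a continuous function $k$, let $T_n=\Un H_{ij}$, where
\[
H_{ij}=\iint J_h(s,s')k(z,z')A_i(ds,dz)B_j(ds',dz').
\]
Then $EH_{12}^2=O(1/h)$, $ET_n\to T=\int_0^\tau\iint k\,da_s\,db_s\,ds$, and $T_n-ET_n=n^{-1}\sum_i\zeta_i+e_n$, where $nEe_n^2\to0$ and
\[
\zeta=\iint k(z,z')b_s(dz')A(ds,dz)+\iint k(z,z')a_s(dz)B(ds,dz')-2T.
\]
The quantities $E\zeta^2$ and $nEe_n^2$ are bounded uniformly over families with common bounds on $c$ and $|k|$.
\end{lemma}

\begin{proof}
Let $I_1,I_2,\dots$ be the intervals of the partition. Expand $V(\tau)^2V(I_l)V(I_m)$ as a sum over quadruples of visits, and group the terms according to which visits coincide. By (A2), its mean is at most $c\{hI(l=m)+h^2\}$. The same bound holds for $E\{V(I_l)V(I_m)\}$. Since $|H_{12}|\le ch^{-1}V_1(\tau)\sum_lV_1(I_l)V_2(I_l)$,
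\[
EH_{12}^2\le ch^{-2}(h^{-1}h^2+h^{-2}h^4)=O(1/h).
\]
The degenerate term in the Hoeffding decomposition thus has variance $O\{1/(n^2h)\}=o(1/n)$.

The total variations of $a_s$ and $b_s$ are bounded by (A2). The projection $E(H_{12}\mid\text{subject }1)$ is the integral against $A_1(ds,dz)$ of the average of $\int k(z,z')b_{s'}(dz')$ over $s'$ in the interval containing $s$. By Lebesgue's theorem, this average converges to $\int k(z,z')b_s(dz')$ for almost every $s$ and all $z$ in a countable dense set. Uniform continuity of $k$ extends the convergence to all $z$. The visits avoid the exceptional times almost surely, and the projection is bounded by $cV_1(\tau)^2$, which is square integrable. So the projection converges in $L^2$. The other projection is treated in the same way, and all the assertions follow.
\end{proof}

The lemma applies to $L_n$, with the masses $dN$ and $dW$ placed at the recorded values of $\bZ$. It applies to each coordinate of $\bPsi_{1n}(u,\balpha)$, with the masses $Y(u)\{W(u)-W(s)\}dW(s)$ and $Y(u)dW(s)$, $s\le u$, placed at $\bG(s)$. The statistic $\bPsi_{0n}$ is an ordinary U-statistic with a square integrable kernel, and the same conclusions hold for it. We take the resulting values of $T$ as the definition of $\bPsi$.

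For a continuous function $f$, let $\bPsi(u;f)$ be this limit with $dW$ replaced by $dW^f=f(\bX)dW^0$. Thus $\bPsi(u,\balpha)$ corresponds to $f(\bm x)=e^{\bdelta^\top\bm x}$ with $\bdelta=\balpha_0-\balpha$. For $s\le u$, define
\begin{align*}
r_H(s)ds&=E\{Y(u)H(s)dW^f(s)\},\\
d_H(s)ds&=E[Y(u)H(s)\{W^f(u)-W^f(s)\}dW^f(s)].
\end{align*}
Then
\[
\bPsi_0(u;f)=\int_0^u\big[E\{Y(u)\}r_{\bX_0}-E\{Y(u)\bX_0\}r_1\big]ds,\qquad
\bPsi_1(u;f)=\int_0^u(d_{\bG}r_1-d_1r_{\bG})\,ds.
\]
Put $\bar\rho(s,u)=\int_s^u\rho(s,t)dt$. When $f=1$, identities (\ref{one}) and (\ref{two}) give $r_H=\lambda E\{Y(u)H\}$ and $d_H=\bar\rho E\{Y(u)H\}$. Hence $\bPsi(u,\balpha_0)=\bzero$.

Now fix a general $f$ and let $u\downarrow0$. By (A5), at a visit $s\le u$ we have $\bX(s)=\bX_0$ unless there is another visit in $(0,u]$. At a pair of non-event visits $s<t\le u$ we have $\{\bX(s),\bX(t)\}=\{\bX_0,\bG(s)\}$ unless there is a third visit in $(0,u]$. Make these substitutions, bound the errors by (A2), and apply (\ref{one}) and (\ref{two}). Uniformly in almost every $s\le u$,
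\begin{align*}
r_H(s)&=\lambda(s)E\{Y(u)H(s)f(\bX_0)\}+O(u),\\
d_H(s)&=\bar\rho(s,u)E[Y(u)H(s)f(\bX_0)f\{\bG(s)\}]+O(u^2).
\end{align*}
These errors contribute $O(u^2)$ to $\bPsi_0$ and $O(u^3)$ to $\bPsi_1$. Also $Y(u)\to1$ and $\sup_{0<s\le u}|\bG(s)-\bG_0|\to0$ almost surely.

By (A4), $l_0(u)=\int_0^u\lambda\ge cu$, and so
\begin{equation}\label{lim0}
\bPsi_0(u;f)/l_0(u)\to\cov\{\bX_0,f(\bX_0)\}.
\end{equation}
Under the second alternative in (A6), $l_1(u)=\int_0^u\lambda(s)\bar\rho(s,u)ds\ge cu^2$ for small $u$, and so
\begin{equation}\label{lim1}
\frac{\bPsi_1(u;f)}{l_1(u)}\to E\{\bG_0f(\bX_0)f(\bG_0)\}E\{f(\bX_0)\}-E\{f(\bX_0)f(\bG_0)\}E\{\bG_0f(\bX_0)\}.
\end{equation}

Suppose $\bPsi(u,\balpha)=\bzero$ for almost every $u$. By (\ref{lim0}), $\cov(\bdelta^\top\bX_0,e^{\bdelta^\top\bX_0})=0$. The exponential is strictly increasing, so $\bdelta^\top\bX_0$ is constant. Under the first alternative in (A6), this gives $\bdelta=\bzero$. Under the second, the limit in (\ref{lim1}) is now a positive multiple of $\cov(\bG_0,e^{\bdelta^\top\bG_0})$. So $\bdelta^\top\bG_0$ is also constant, and again $\bdelta=\bzero$.

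Finally, $\bPsi_0(u;f)$ is a bounded linear form in $f$, and $\bPsi_1(u;f)$ is a bounded cubic form. For any $\bdelta$, the vector $-\dot\bPsi(u)\bdelta$ is therefore the coefficient of $\epsilon$ in the polynomial $\bPsi(u;1+\epsilon\bdelta^\top\bm x)$. Pointwise convergence of polynomials of bounded degree implies convergence of their coefficients. The coefficients of $\epsilon$ in the limits (\ref{lim0}) and (\ref{lim1}) are $\var(\bX_0)\bdelta$ and $\var(\bG_0)\bdelta$. If $\bdelta^\top\bGamma\bdelta=0$, then $\dot\bPsi(u)\bdelta=\bzero$ almost everywhere, and either alternative in (A6) forces $\bdelta=\bzero$. \qed

\subsection*{Proof of Theorem \ref{clt}}

\emph{Consistency.} The parameter derivatives of $\bPsi_n$ and $L_n$ are finite sums of statistics of the types just considered. Up to order three, they are bounded, uniformly in $u$ and the parameters, by
\[
M_n=c\,\Un\Big[V_i(\tau)\Big\{1+\iint J_h\,dV_i\,dV_j\Big\}\Big],
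\]
and $EM_n=O(1)$. Lemma \ref{ustat}, dominated convergence in $u$, and this Lipschitz bound show that $\bPsi_n$, $L_n$ and their first two derivatives converge in probability, uniformly over the parameter sets. For $\bPsi_n$ the convergence is in $L^2(du)$. Theorem \ref{ident} and compactness give $\widehat\balpha\to\balpha_0$.

By (\ref{rate}) and (\ref{one}), the limit of $L_n(\bbeta,\balpha_0)$ is
\[
L(\bbeta,\balpha_0)=-\int_0^\tau\mu_0\lambda\,E\big[Y_1Y_2e^{\bbeta_0^\top\bZ_1}\log\{1+e^{-\bbeta^\top(\bZ_1-\bZ_2)}\}\big]dt,
\]
where all processes are evaluated at $t$. Its gradient at $\bbeta_0$ is $\int\mu_0(t)\lambda(t)\bm F(t,t)dt$, with
\[
\bm F(t,s)=E\left[Y_1(t)Y_2(s)\frac{\bZ_1(t)-\bZ_2(s)}{e^{-\bbeta_0^\top\bZ_1(t)}+e^{-\bbeta_0^\top\bZ_2(s)}}\right].
\]
Exchanging the two subjects shows that $\bm F(t,t)=\bzero$. On the parameter set, minus the Hessian is at least $c\int\mu_0\lambda\,P(C\ge t)^2\var\{\bZ(t)\mid C\ge t\}dt$, which is positive definite. So $\bbeta_0$ is the unique maximizer, and $\widehat\bbeta\to\bbeta_0$.

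\emph{Bias.} Let $\bU_n=\partial L_n/\partial\bbeta$. Identities (\ref{one}) and (\ref{two}) give $E\bPsi_{0n}(u,\balpha_0)=\bzero$ and
\begin{align*}
E\bPsi_{1n}(u,\balpha_0)&=P(C\ge u)\int_0^u\!\!\int_0^uJ_h(s,s')\bar\rho(s,u)\lambda(s')E[Y(u)\{\bG(s)-\bG(s')\}]\,ds\,ds',\\
E\bU_n(\bbeta_0,\balpha_0)&=\iint J_h(t,s)\mu_0(t)\lambda(s)\{\bm F(t,s)-\bm F(t,t)\}\,dt\,ds.
\end{align*}
In each expression, an interval of the partition contributes at most $ch$ times the expected variation of $(\bZ,Y)$ on that interval. By (A1) and (A8), both are $O(h)=o(n^{-1/2})$, uniformly in $u$.

\emph{Asymptotic normality.} Let $\bm\zeta_i^\Psi(u)$ and $\bm\zeta_i^U$ be the limiting projections of $\bPsi_n(u,\balpha_0)$ and $\bU_n(\bbeta_0,\balpha_0)$. By Lemma \ref{ustat} and the bias bounds,
\[
\bPsi_n(\cdot,\balpha_0)=\frac1n\sum_i\bm\zeta_i^\Psi+o_p(n^{-1/2})\ \text{ in }L^2(du),\qquad
\bU_n(\bbeta_0,\balpha_0)=\frac1n\sum_i\bm\zeta_i^U+o_p(n^{-1/2}).
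\]
With probability tending to one, both estimators are interior points and satisfy their first-order conditions. For $\widehat\balpha$, the uniform convergence above turns this condition into
\[
\int_0^\tau\{\dot\bPsi+o_p(1)\}^\top\big[\bPsi_n(u,\balpha_0)+\{\dot\bPsi+o_p(1)\}(\widehat\balpha-\balpha_0)\big]du=\bzero,
\]
with the remainders measured in $L^2(du)$. Since $\bGamma$ is positive definite,
\[
\widehat\balpha-\balpha_0=-\bGamma^{-1}\frac1n\sum_i\int_0^\tau\dot\bPsi(u)^\top\bm\zeta_i^\Psi(u)\,du+o_p(n^{-1/2}).
\]
Put $\bD=-\partial^2L/\partial\bbeta\,\partial\bbeta^\top$ and $\bD_\alpha=\partial^2L/\partial\bbeta\,\partial\balpha^\top$, evaluated at $(\bbeta_0,\balpha_0)$. Expanding $\bU_n(\widehat\bbeta,\widehat\balpha)=\bzero$ gives $\widehat\bbeta-\bbeta_0=n^{-1}\sum_i\bm\varphi_i+o_p(n^{-1/2})$, where
\begin{equation}\label{infl}
\bm\varphi_i=\bD^{-1}\Big\{\bm\zeta_i^U-\bD_\alpha\bGamma^{-1}\int_0^\tau\dot\bPsi(u)^\top\bm\zeta_i^\Psi(u)\,du\Big\}.
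\end{equation}
These vectors are independent, identically distributed, centered and square integrable. The central limit theorem gives the result with $\bSigma=E(\bm\varphi\bm\varphi^\top)$.

\emph{Variance estimation.} Define $\widehat{\bm\varphi}_i$ from (\ref{infl}) by using the sample derivatives and replacing each projection by
\[
\widehat\zeta_i=(n-1)^{-1}\sum_{j\ne i}(H_{ij}+H_{ji})-2T_n,
\]
where $H_{ij}$ is the kernel of the statistic concerned and everything is evaluated at $(\widehat\bbeta,\widehat\balpha)$. At the true parameters, the expected conditional variance of the first term given subject $i$ is $O\{1/(nh)\}$, and its conditional mean converges in $L^2$. Hence $n^{-1}\sum_i|\widehat\zeta_i-\zeta_i|^2\to0$ in probability, after integration over $u$ in the case of $\bPsi_n$. Substituting the estimated parameters changes $\widehat\zeta_i$ by at most $o_p(1)$ times the sum of $M_n$ and the corresponding row average of its kernel. These sums have empirical mean square $O_p(1)$ by the same bounds. Therefore $n^{-1}\sum_i\widehat{\bm\varphi}_i\widehat{\bm\varphi}_i^\top\to\bSigma$ in probability. \qed

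\subsection*{Proof of Proposition \ref{scen}}

Let $\gamma=1$ and $0<t<1$. If VAR holds at $t$, then $E\{e^{L(t)}\mid\bZ(t),\bX(t)\}=v_t\{\bX(t)\}$ for some function $v_t$. Let $A_t$ be the event that no visit occurs before $t$.

On $A_t$, the pair $\{X_3(t),Z_3(t)\}$ lies on the ellipse traced by $\{\sin w,\sin(\pi t+w)\}$. On $A_t^c$, it equals $[\sin\{\pi R(t)+w_1\},\sin(\pi t+w_1)]$. Given $w_1$, this point lies on the ellipse for only finitely many values of $R(t)$, and $R(t)$ has no atoms in $(0,t)$. Thus $A_t$ is almost surely determined by $\{\bZ(t),\bX(t)\}$.

The intensities are bounded, so $P\{A_t\mid\bZ(\cdot),L(\cdot)\}=1-O(t)$ uniformly. On $A_t$ we have $\bX(t)=\bZ(0)$, which is independent of $L$. Conditioning on $A_t$ and $\bX(t)$ therefore shows that $v_t(\bm x)=Ee^{L(0)}+O(t)$ for almost every $\bm x$ under the law of $\bZ(0)$.

The law of $\bX(t)$ on $A_t^c$ is absolutely continuous with respect to that of $\bZ(0)$, because
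\[
P\{\bX(t)\in B,A_t^c\}\le c\int_0^tP\{\bZ(s)\in B\}ds=ct\,P\{\bZ(0)\in B\}.
\]
So VAR implies $E\{e^{L(t)}\mid A_t^c\}=Ee^{L(0)}+O(t)$. On the other hand, $P\{A_t^c\mid\bZ(\cdot),L(\cdot)\}=te^{\balpha_0^\top\bZ(0)+L(0)}+O(t^2)$, which gives
\[
E\{e^{L(t)}\mid A_t^c\}=\frac{Ee^{2L(0)}}{Ee^{L(0)}}+O(t).
\]
Since $L(0)$ is nondegenerate, these two expressions disagree for all small $t$.

For the second assertion, take $d\Lambda(t)=e^{\gamma L(t)}dt$. The covariates are bounded and have integrable variation. The intensities are bounded, which gives (A2), and $\lambda\ge e^{-1}$. Finally, $\var\{\bZ(t)\}$ is positive definite for every $t$, and $\bX_0=\bZ(0)$. \qed

\end{document}
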